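\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{A synthetic-data approach to conditional density estimation:\\ the price of an unknown design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the law of the covariate is known, estimating a conditional density is an ordinary density estimation problem. We determine how much can be lost when this law is unknown, with no boundedness, smoothness or entropy condition on the model. Suppose that the squared Hellinger risk is $O(n^{-\alpha})$ uniformly over known designs. With an unknown design it is then, up to logarithms, $O(n^{-\alpha})$ if $1/2\le\alpha\le1$ and $O(n^{-\alpha/(2-2\alpha)})$ if $\alpha<1/2$. Neither exponent can be improved. For the Kullback--Leibler risk there is no threshold: every bound $\kappa(n+1)^{-\alpha}$ with $\alpha\le1$ carries over at the cost of a factor $16$.
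\end{abstract}

\section{Introduction}

\subsection{Motivation}
We observe $n$ independent copies of a pair $(X,Y)$. The covariate $X$ has law $\mu$, called the \emph{design}, and given $X=x$ the response $Y$ has density $f_x=f(\cdot|x)$ with respect to a measure $\nu$. The aim is to estimate $f$, which belongs to a given model $\F$. The design is a nuisance.

For real $X$ and $Y$ with distribution functions $F$ and $G$, Faugeras \cite{F2007} proposed to estimate $f$ through the product formula $f(y|x)=f_Y(y)\,c(F(x),G(y))$, where $c$ is the copula density. Behind this proposal is a general thesis: conditional density estimation ought to reduce to ordinary density estimation, by passing to synthetic data whose design is known. The quantile transform achieves this for a real covariate and a smooth copula. We ask how far the thesis holds for an arbitrary model on an arbitrary covariate space.

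To state the question, let $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2d\nu$ and define
\begin{equation}\label{risk}
U_n=\inf_{\hat f}\ \sup_{\mu}\ \sup_{f\in\F}\ \E\int h^2(f_x,\hat f_x)\,\mu(dx),
\end{equation}
where $\mu$ ranges over all designs. Let $K_n$ be the same quantity when the estimator is also given $\mu$. We call such an estimator \emph{design-aware}. It faces a plain density estimation problem: the observations have density $f$ with respect to the known measure $\mu\otimes\nu$, and the loss is the squared Hellinger distance between joint densities. Clearly $K_n\le U_n$. The question is how large $U_n$ can be, given the sequence $(K_m)$.

\subsection{Estimation by smoothing and entropy methods}
The risk with an unknown design has mostly been studied one model at a time, under smoothness conditions and for various losses; see for instance \cite{GK2007,LNB2021,NS2026}. The closest general theory is that of Bilodeau, Foster and Roy \cite{BFR2023}. They assume that the densities are uniformly bounded with respect to a finite measure. When the empirical Hellinger entropy is of order $\varepsilon^{-p}$, they show that the Hellinger and Kullback--Leibler risks are $n^{-2/(2+p)}$ up to logarithms. This is the classical rate of density estimation \cite{YB1999}, and it suggests that the design never affects the exponent.

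However, entropy does not describe all the models which can be estimated. The log-concave densities on the line are neither uniformly bounded nor totally bounded, yet their squared Hellinger risk is of order $n^{-4/5}$ \cite{KS2016}. A general answer must compare $U_n$ with $K_n$ directly.

\subsection{Estimation with a known design}
Direct comparisons have been made in semi-supervised classification. Knowing the design can help at particular designs \cite{GPS2019}, but for a class of binary classifiers it does not improve the worst-case rate; see \cite{G2019}. Asilis, Devic, Dughmi, Sharan and Teng \cite{A2025} proved that, for \emph{noiseless} labels and any bounded loss, the two worst-case risks differ by a factor of at most $e$.

A noiseless label can be copied when the data are resampled. A random response cannot. A procedure which knows that the design is discrete may rely on independent responses at the same covariate value, and a sample from a continuous design contains no such replicates. We shall see that this obstacle can change the rate.

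\subsection{The price of an unknown design}
For $0<\alpha\le1$, put
\begin{equation}\label{beta}
\beta(\alpha)=\begin{cases}\alpha&\text{if }\alpha\ge1/2,\\[2pt] \dfrac{\alpha}{2-2\alpha}&\text{if }\alpha<1/2.\end{cases}
\end{equation}
Our main result is that, for every model,
\[
K_n=O(n^{-\alpha})\quad\Longrightarrow\quad U_n=O\big(n^{-\beta(\alpha)}(\log n)^8\big),
\]
and that $\beta(\alpha)$ is the best possible exponent (Theorems \ref{upper} and \ref{lower}). Thus the reduction to density estimation preserves the exponent in all models exactly when the rate in Hellinger distance is $n^{-1/4}$ or faster. At slower rates, knowing the design can bring a polynomial gain, although the model is well specified and nothing links $f$ to $\mu$. For the Kullback--Leibler risk, in contrast, all these rates are preserved up to a universal constant (Theorem \ref{kl}).

Section 2 constructs the estimator. The three theorems are proved in section 3 and compared with earlier results in section 4. The proof of the main upper bound rests on three lemmas, which are deferred to section 5.

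\section{Presentation of the estimator}

\subsection{The pooled design}
Suppose that we want to estimate $f_x$ from $(X_i,Y_i)$, $i<N$. Put $X_N=x$ and
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.
\]
This \emph{pooled design} is known exactly, and it takes the place of the uniform law produced by the quantile transform. When $x$ is drawn from $\mu$, the $N$ points are exchangeable, so that an error averaged over $\mu_N$ controls the error at $x$.

It remains to supply a design-aware estimator with something which resembles a sample of size $m$ from the design $\mu_N$. We shall mix real responses with responses simulated from a pilot estimate $q$.

A heuristic count explains \eqref{beta}. About $m^2/N$ points are drawn twice. If the pilot has squared Hellinger error $r$, it is unable to imitate a fraction of order $r$ of the responses. The real data can provide one such response at a given point, but not two. We therefore need $m^2r^2\lesssim N$, as well as $m\lesssim N$. With $r=m^{-\alpha}$, the best choice gives $r\approx N^{-\beta(\alpha)}$. This count treats the pilot's error as evenly spread over the points, which it need not be. Most of the proof deals with that difficulty.

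\subsection{The quantile transform of the likelihood ratio}
For a conditional density $q$, define the upper quantile function
\[
\xi_x(v)=\inf\big\{s\in\mathbb R:\ f_x(\{f_x>e^sq_x\})\le v\big\}\in(-\infty,+\infty],\qquad 0<v<1.
\]
Here and below a density is identified with its probability measure. The function $\xi_x$ is nonincreasing. If $Y\sim f_x$, the randomized quantile transform \cite{R2009} builds, from $Y$ and an independent uniform variable, a uniform variable $V$ on $(0,1)$ such that
\begin{equation}\label{mark}
\log(f_x/q_x)(Y)=\xi_x(V)\quad\text{a.s.}
\end{equation}
We call $V$ the \emph{mark} of $Y$. Responses with small marks are the hardest to simulate from $q$. The quality of the pilot will be measured by its Hellinger error and by
\begin{equation}\label{gamma}
\Gamma_x(v)=\min\big\{1,\ v\,(\xi_x(v)-\tau)_+\big\},\qquad \tau=\log(4N^2).
\end{equation}
These quantities depend on $f$ and are used only in the analysis.

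\subsection{Construction of the estimator}
Let $N\ge3$ and $T=\lceil4\log N\rceil$. We are given a design-aware estimator $B(\mu,\cdot)$, defined for all sample sizes and symmetric in the observations. We are also given ordinary estimators $\tilde f_k$ based on $k$ observations, $1\le k\le N$. The construction uses $T+2$ blocks of $N$ observations and a last block of $N-1$.

\medskip\noindent\textbf{Step 1: the pilot.}
For each nonempty subset $J$ of one of the first $T$ blocks, let $g^J$ be the result of applying $\tilde f_{|J|}$ to the observations in $J$. Start with probability weights $w_1(J)\propto N^{-|J|}$. Go through the observations $(X_s',Y_s')$, $s=1,\dots,N$, of block $T+1$, and set
\begin{equation}\label{soft}
q^s=\sum_Jw_s(J)g^J,\qquad
w_{s+1}(J)=\frac{w_s(J)}{1+1/N}\Big(1+\frac{g^J(Y'_s|X'_s)}{N\,q^s(Y'_s|X'_s)}\Big).
\end{equation}
Where $q^s$ vanishes, so does every $g^J$, and $g^J/q^s$ is read as $1$. The weights remain positive and sum to one. Let $\bar q$ be $\tilde f_N$ applied to block $T+2$, and let $S$ be an independent uniform index in $\{1,\dots,N\}$. The pilot is
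\[
q=(1-1/N)\,\bar q+q^S/N .
\]

\medskip\noindent\textbf{Step 2: synthetic samples.}
Pool the last block $(X_i,Y_i)_{i<N}$ with $X_N=x$. Assign each $i<N$, independently and uniformly, to one of three sets $I_1,I_2,I_3$, and put $N$ in $I_3$. No response with index in $I_3$ will be used. Define a prior $\Pi$ on $z=(\lambda,(\eta_i,P_i)_{i\le N})$ as follows. First, $\lambda$ is uniform on $\{1/N,2/N,\dots,1\}$. Given $\lambda$, all other components are independent, and
\begin{itemize}
\item $\eta_i$ is Bernoulli$(1/N)$ for $i\in I_1$, and $\eta_i=0$ otherwise;
\item $P_i$ is a Poisson process of responses with intensity $\lambda q_{X_i}$.
\end{itemize}
The synthetic sample $\mathcal S(z)$ consists of the pairs $(X_i,y)$ with $y\in P_i$, together with the real pairs $(X_i,Y_i)$ for which $\eta_i=1$. It yields the candidate $g^z=B(\mu_N,\mathcal S(z))$.

\medskip\noindent\textbf{Step 3: aggregation.}
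With $0/0=0$, put
\[
W(z,z')=\frac1{16}\sum_{i\in I_2}\frac{\sqrt{g^{z'}}-\sqrt{g^z}}{\sqrt{g^{z'}}+\sqrt{g^z}}\,(Y_i|X_i),
\qquad \Phi(z)=\log\int e^{W(z,z')}\,\Pi(dz').
\]
Let $\hat\Pi(dz)\propto e^{-\Phi(z)}\Pi(dz)$. The estimator is
\begin{equation}\label{est}
\hat f(y|x)=\int g^z(y|x)\,\hat\Pi(dz).
\end{equation}

\begin{remark}
Several ingredients are known. Priors which depend on the pooled covariates are the exchangeable priors of Catoni \cite{C2007} and the transductive priors of Qian, Rakhlin and Zhivotovskiy \cite{QRZ2024}. The update \eqref{soft} is the Soft-Bayes rule of Orseau, Lattimore and Legg \cite{OLL2017}. The analysis of Step 1 borrows from boosting by filtering \cite{S1990} and from sample compression. The statistic $W$ is the robust test of Baraud and Birg\'e \cite{BB2018}, and $\hat\Pi$ is a variant of the posterior of Baraud \cite{B2024}. The new parts are the control of all the quantiles of the likelihood ratio (Lemma \ref{pilot}) and the coupling which exploits it (Lemma \ref{synth}).
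\end{remark}

\section{Asymptotic results}

\subsection{Notations and assumptions}
The covariate and response spaces are standard Borel, and $\nu$ is $\sigma$-finite. A model is any nonempty set of jointly measurable conditional densities. Estimators return conditional densities, not necessarily in $\F$, and are measurable in all their arguments, including $\mu$ when it is given. Nothing else is assumed.

We write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. The risks $U_n^{\KL}$ and $K_n^{\KL}$ are defined like $U_n$ and $K_n$, with $D(f_x\|\hat f_x)$ in place of $h^2(f_x,\hat f_x)$. Both losses are convex in the estimate. Hence randomization can be averaged out, and estimators can be made symmetric, without increasing the risk. The letter $C$ denotes constants which depend only on $\alpha$.

\subsection{Rate of convergence in Hellinger risk}

\begin{theorem}\label{upper}
Let $0<\alpha\le1$ and $\kappa\ge1$. For every model such that $K_m\le\kappa(m+1)^{-\alpha}$ for all $m\ge0$,
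\[
U_n\le C\kappa^2(\log n)^8\,n^{-\beta(\alpha)},\qquad n\ge2 .
\]
\end{theorem}

\begin{proof}
Write $\beta=\beta(\alpha)$ and $\gamma=\min(2,1/\beta)$. In both cases of \eqref{beta},
\begin{equation}\label{exponents}
\beta\le\alpha,\qquad \alpha\gamma\le1,\qquad \alpha(\beta\gamma+1)/2=\beta .
\end{equation}
Let $A_n=\max\{1,\max_{1\le k\le n}k^\beta U_k\}$, so that $A_n\le n$. We shall bound $A_n$ in terms of its own square root.

Take $N=\lfloor n/(4\log n+4)\rfloor$, $A=2A_n$ and $\lambda_0=A^{-1/2}/3$. For $n$ larger than an absolute constant $n_0$, we have $N\ge3$, $(T+3)N\le n$ and $\lambda_0\ge1/N$. Choose $\tilde f_k$ with maximal risk at most $Ak^{-\beta}$, and $B$ with maximal risk at most $2\kappa(m+1)^{-\alpha}$ at each sample size $m$. Fix $\mu$ and $f\in\F$, and let $\mathcal R$ be the risk of \eqref{est}.

Consider the version of Steps 2 and 3 in which $(X_N,Y_N)$ is a further observation and $N$ is assigned at random like the other indices. Write $\hat g=\int g^z\hat\Pi(dz)$. This version treats all indices alike, and given $N\in I_3$ it produces our estimate at $X_N$. Therefore
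\[
\mathcal R=\frac3N\,\E\sum_{i\in I_3}h^2(f_{X_i},\hat g_{X_i})\le\frac3N\,\E\int\sum_{i\notin I_1}h^2(f_{X_i},g^z_{X_i})\,\hat\Pi(dz).
\]
Apply Lemma \ref{aggr} with the measure $\rho$ of Lemma \ref{synth}. Then average over the pilot and the covariates, using Jensen's inequality. With $X\sim\mu$ independent of $q$, we get
\begin{align}
\mathcal R\le{}&C\kappa\Big[(\lambda_0N)^{-\alpha}+\Big(\frac1N\int_0^1v\,\E\Gamma_X(v)\,dv\Big)^{\alpha/2}\Big]\nonumber\\
&+C\Big[\frac\tau N+\lambda_0\tau\,\E h^2(f_X,q_X)+\lambda_0\int_0^1\E\Gamma_X(v)\,dv\Big].\label{decomp}
\end{align}
Put $r=AN^{-\beta}\ge1/N$. By Lemma \ref{pilot},
\[
\E h^2(f_X,q_X)\le2r,\qquad \E\Gamma_X(v)\le C\tau^2\min\{1,(r/v)^{1/\beta}\}.
\]
The last bound remains true if the exponent $1/\beta$ is lowered to $1$ or to $\gamma$. Since $\gamma\le2$ and $\log(1/r)\le\tau$, integration gives
\[
\int_0^1\E\Gamma_X(v)\,dv\le C\tau^3r,\qquad \int_0^1v\,\E\Gamma_X(v)\,dv\le C\tau^3r^\gamma .
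\]
Inserting these bounds in \eqref{decomp} and using \eqref{exponents},
\[
\mathcal R\le C\kappa\tau^3\Big[A^{\alpha/2}N^{-\alpha}+A^{\alpha\gamma/2}N^{-\alpha(\beta\gamma+1)/2}+N^{-1}+A^{1/2}N^{-\beta}\Big]\le C\kappa\tau^3A^{1/2}N^{-\beta}.
\]
Thus $n^\beta U_n\le C\kappa(\log n)^4A_n^{1/2}$ for $n>n_0$. The right side is nondecreasing in $n$, and $k^\beta U_k\le n_0$ for $k\le n_0$. Hence $A_n\le C\kappa(\log n)^4A_n^{1/2}$ for all $n\ge2$, which gives $A_n\le C\kappa^2(\log n)^8$.
\end{proof}

\subsection{Optimality of the exponent}
For $\alpha\ge1/2$ the exponent cannot be improved, because $U_n\ge K_n$ and classical H\"older or parametric families, with $f_x$ free of $x$, have $K_n\asymp n^{-\alpha}$. For $\alpha<1/2$, the loss in Theorem \ref{upper} does occur.

\begin{theorem}\label{lower}
For each $0<\alpha<1/2$ there is a model of Lebesgue conditional densities, with $X$ and $Y$ real, such that for all $n\ge1$,
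\[
K_n\le18\,n^{-\alpha}\qquad\text{and}\qquad U_n\ge\tfrac18\,(n+1)^{-\alpha/(2-2\alpha)}.
\]
The lower bound holds even if only absolutely continuous designs are allowed.
\end{theorem}

\begin{proof}
We first work on countable spaces. The construction uses the replicated secret sharing of Ito, Saito and Nishizeki \cite{ISN1989}. It is arranged so that a spread-out design reveals the parameter to anyone who knows that design, while a concentrated design reveals it through replicates.

\emph{The model.} It is a union of components indexed by the integers $M\ge2$, with disjoint sets of covariates. In component $M$, let $a=M^{-\beta}$, where $\beta=\beta(\alpha)$, and call $t\in\{1,\dots,M^2\}$ a \emph{site}. A \emph{key} is a pair $(R,\omega)$, where $R$ is a set of $M$ sites and $\omega\in\{0,1\}^{M^2}$. A parameter $\theta$ assigns a bit to each key. For a site $t$ and $\sigma\in\{0,1\}$, let
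\begin{itemize}
\item $\theta^t$ be the restriction of $\theta$ to the keys with $t\notin R$;
\item $\theta^{t,\sigma}$ be the restriction of $\theta$ to the keys with $\omega_t=\sigma$.
\end{itemize}
The two \emph{shares} $\theta^{t,0}$ and $\theta^{t,1}$ together determine $\theta$. The covariates of the component are the pairs $(t,u)$, where $u$ is any assignment of bits to the keys with $t\notin R$. Let $\G_\theta=\{(t,\theta^t):t\le M^2\}$. If $\theta$ and $\theta'$ differ at a key $(R,\omega)$, their restrictions $\theta^t$ and $(\theta')^t$ differ for all $t\notin R$. So
\begin{equation}\label{inter}
|\G_\theta\cap\G_{\theta'}|\le M\qquad\text{for }\theta\ne\theta'.
\end{equation}

Under $f^\theta$, the response at a covariate of another component is a blank symbol. At a covariate $x=(t,u)$ of component $M$, it is blank with probability $1-a$. With probability $a$, it equals $\theta$ if $x\notin\G_\theta$, and it equals $(t,\sigma,\theta^{t,\sigma})$, with $\sigma$ a fair coin, if $x\in\G_\theta$.

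\emph{Known design.} If all responses are blank, estimate the response to be always blank. Otherwise the component is identified, and we return $f^{\hat\theta}$. If some response is a whole parameter, or if both shares of one site are observed, let $\hat\theta$ be the parameter they determine. If not, let $\hat\theta$ maximize $\mu(\G_{\theta'})$ over $\theta'$ in the component.

Let $w$ be the $\mu$-mass of the true component and $\zeta=naw/(4\sqrt M)$. The loss is always at most $aw$. We claim that it is nonzero with probability at most $3e^{-\zeta/4}$.

If $\mu(\G_\theta)\le3w/4$, each response equals $\theta$ with probability at least $aw/4$, and the claim follows. If $\theta$ is the only parameter with $\mu(\G_\theta)>3w/4$, a single non-blank response suffices, and the claim follows again. In the remaining case, \eqref{inter} shows that some $M$ points of $\G_\theta$, of masses $\mu_1,\dots,\mu_M$, carry a total mass above $w/2$. With a Poisson$(n)$ number of observations, the probability that none of these points receives both shares is $\exp(-\sum_j\phi(na\mu_j/2))$, where
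\[
\phi(s)=-\log\big(1-(1-e^{-s})^2\big).
\]
As $\phi'(s)=1-1/(2e^s-1)$, the function $\phi$ is increasing and convex. Also $\phi(s)\ge s^2/4$ on $[0,1]$, and so $\phi(s)\ge\min(s,s^2)/4$ for all $s\ge0$. By Jensen's inequality,
\[
\sum_j\phi(na\mu_j/2)\ge M\phi(\zeta/\sqrt M)\ge\min(\zeta,\zeta^2)/4\ge(\zeta-1)/4 .
\]
The probability of seeing no such pair decreases with the sample size, and a Poisson$(n)$ variable is at most $n$ with probability at least $1/2$. With exactly $n$ observations, this probability is thus at most $2e^{-(\zeta-1)/4}\le3e^{-\zeta/4}$, which proves the claim.

Since $aw=4\zeta\sqrt M/n$ and $\zeta e^{-\zeta/4}\le4/e$, the risk is at most
\begin{equation}\label{block}
\min\{a,\,18\sqrt M/n\}\le18\,a^{1-\alpha}M^{\alpha/2}n^{-\alpha}.
\end{equation}
This equals $18n^{-\alpha}$ in every component, because $\beta(1-\alpha)=\alpha/2$.

\emph{Unknown design.} Take $M=n+1$, draw $\theta$ uniformly, and let the design be uniform on $\G_\theta$. Generate the sample and the test covariate from uniform sites $t_1,\dots,t_{n+1}$, coins $\sigma_1,\dots,\sigma_n$ and indicators of blank responses, all independent of $\theta$. The sites are distinct with probability at least $1-\binom M2/M^2\ge1/2$. Condition on all these variables, with distinct sites.

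Let $R=\{t_1,\dots,t_{n+1}\}$. For $\sigma=0,1$, choose $\omega^\sigma$ equal to $1-\sigma_i$ at $t_i$ for $i\le n$, and to $\sigma$ at $t_{n+1}$. Let $\theta'$ be obtained from $\theta$ by flipping the bits of the keys $(R,\omega^0)$ and $(R,\omega^1)$. The involution $\theta\mapsto\theta'$ changes none of the $n+1$ covariates and none of the $n$ responses. It does change both shares at the test covariate $x$, so that $h^2(f^\theta_x,f^{\theta'}_x)=a$. By the triangle inequality, the losses of any estimate under $\theta$ and $\theta'$ add up to at least $a/2$. The Bayes risk is therefore at least $a/8=(n+1)^{-\beta}/8$.

\emph{Real variables.} Label the covariates and the responses by $\mathbb Z$, and replace $f^\theta(y|x)$ by $f^\theta(\lfloor y\rfloor\,|\,\lfloor x\rfloor)$. For the upper bound, apply the estimator to the integer parts and to the image of $\mu$. For the lower bound, add independent uniform fractional parts, which leaves the argument unchanged.
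\end{proof}

\begin{remark}
For $\alpha\ge1/2$, the factor $\kappa^2$ in Theorem \ref{upper} cannot be replaced by a smaller power of $\kappa$. Take a single component with $a=1$. By \eqref{block}, the hypothesis holds with $\kappa=36M^{\alpha/2}$, whereas $U_{M-1}\ge1/8$.
\end{remark}

\subsection{Kullback--Leibler risk}
For this loss the pilot can supply all the synthetic responses. We aggregate by the progressive mixture rule \cite{YB1999}, in the transductive form of \cite{QRZ2024}.

\begin{theorem}\label{kl}
For every model and all integers $k,w,m\ge0$, with the convention $0\cdot\infty=0$,
\begin{equation}\label{rec}
U^{\KL}_{k+w}\le K^{\KL}_m+\frac m{w+1}\,U^{\KL}_k .
\end{equation}
Consequently, for all $n\ge0$,
\[
K_n^{\KL}\le U_n^{\KL}\le\frac{16}{n+1}\max_{0\le m\le n}(m+1)K_m^{\KL}.
\]
In particular, if $K^{\KL}_m\le\kappa(m+1)^{-\alpha}$ for all $m$, with $\alpha\le1$, then $U_n^{\KL}\le16\kappa(n+1)^{-\alpha}$.
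\end{theorem}

\begin{proof}
We may assume that the right side of \eqref{rec} is finite. Let $q$ be an estimator based on $k$ observations, and let $B$ be design-aware with maximal risk at most $K_m^{\KL}+\varepsilon$ at sample size $m$. Pool the other $w$ covariates with the test covariate, so that $N=w+1$, and condition on $q$ and $X_1,\dots,X_N$.

Let $\Pi$ and $\rho$ be the laws of an $m$-sample $z$ with design $\mu_N$ and conditional density $q$ and $f$ respectively. Put $g^z=B(\mu_N,z)$ and $Q=\int\bigotimes_ig^z_{X_i}\,\Pi(dz)$. Divergence decreases under marginalization, so
\begin{align*}
D\Big(\bigotimes_if_{X_i}\,\Big\|\,Q\Big)&\le D(\rho\|\Pi)+\int\sum_iD(f_{X_i}\|g^z_{X_i})\,\rho(dz)\\
&\le\frac mN\sum_iD(f_{X_i}\|q_{X_i})+N(K_m^{\KL}+\varepsilon).
\end{align*}
Let $\hat g^s$ be the Bayes posterior mean of $g^z$, for the prior $\Pi$, given $(X_i,Y_i)_{i<s}$. By the chain rule, the expectation of the left side is $\sum_{s\le N}\E D(f_{X_s}\|\hat g^s_{X_s})$. Since $\hat g^s$ depends on $X_s,\dots,X_N$ only through $\mu_N$, its expected loss at $X_s$ equals its expected loss at $X_N$. By convexity, the estimator $N^{-1}\sum_s\hat g^s_{X_N}$ has risk at most $K_m^{\KL}+\varepsilon+(m/N)\E D(f_X\|q_X)$. This proves \eqref{rec}.

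Let $u_j=jU^{\KL}_{j-1}$ and $\bar\kappa=\max_{m\le n}(m+1)K_m^{\KL}$. Taking $k=w=m=0$ gives $u_1\le\bar\kappa$. For $2\le j\le n+1$, take $k+1=\lceil j/2\rceil$, $w=\lfloor j/2\rfloor$ and $m=\lfloor j/8\rfloor$. Then \eqref{rec} gives $u_j\le8\bar\kappa+u_{\lceil j/2\rceil}/2$, and $u_j\le16\bar\kappa$ follows by induction.
\end{proof}

\begin{remark}\label{emp}
The proofs of Theorems \ref{upper} and \ref{kl} call $B$ only at empirical measures. It is therefore enough to bound the design-aware risk for such designs.
\end{remark}

\section{Comparison with other results}

\subsection{Comparison of the exponents}
If we write $\alpha=2/(2+p)$ with $p>0$, formula \eqref{beta} becomes
\[
\beta=\min\Big\{\frac2{2+p},\ \frac1p\Big\}.
\]
For the bounded models of \cite{BFR2023}, the exponent is $2/(2+p)$ whatever the entropy exponent $p$. Theorem \ref{lower} shows that this agreement with density estimation is not a general fact when $p>2$. Theorem \ref{upper} shows that it is one when $p\le2$.

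The exponent $1/p$ is familiar for classes of entropy $\varepsilon^{-p}$ with $p>2$. It is the rate of minimum contrast estimators in \cite{BM1993}, and the minimax regret of misspecified regression in \cite{RST2017}. Its role here is different. It bounds all estimators in a well-specified model, and $p$ only parametrizes the risk with known design. Theorem \ref{lower} also shows that the factor $e$ of \cite{A2025} has no analogue for random responses under the Hellinger loss, although this loss is bounded.

\subsection{The quantile-copula model}
As an illustration, let $\F$ consist of the functions $f_Y(y)\,c(H(x),G(y))$. Here $f_Y$ is a density on $[0,1]$ with distribution function $G$, and $c$ is a copula density. Both take values in $[1/L,L]$ and have derivatives up to order two bounded by $L$. The function $H:\mathbb R\to[0,1]$ is nondecreasing. In \cite{F2007} it is the distribution function of the design; here it is arbitrary.

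The functions $(u,y)\mapsto f_Y(y)c(u,G(y))$ have entropy $O(1/\varepsilon)$ in supremum norm. So do the functions $H$ in $L^2(\mu)$, uniformly in $\mu$ \cite[Theorems 2.7.1 and 2.7.5]{VW1996}. On $\F$, the divergence is at most a multiple of the squared $L^2$ distance. Hence each known design admits a set of $\exp(O(1/\varepsilon))$ conditional densities which approximates every member of $\F$ within divergence $\varepsilon^2$. The progressive mixture over this set has risk at most $\varepsilon^2+O(1/\varepsilon)/(m+1)$ \cite{YB1999}. Theorem \ref{kl} and Remark \ref{emp} give
\[
U_n^{\KL}=O(n^{-2/3}).
\]
This is the square of the pointwise rate $n^{-1/3}$ of \cite{F2007}, now in integrated form and uniformly over all designs. The general bound of \cite{BFR2023} carries an extra factor $(\log n)^{1/3}$ here.

\section*{Discussion}
At polynomial rates, conditional density estimation reduces to density estimation for the Kullback--Leibler loss in every model. For the Hellinger distance it does so, up to logarithms, down to the rate $n^{-1/4}$, and \eqref{beta} gives the exact worst-case exponent beyond that point.

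These statements concern the information in the data. The estimators are not meant for computation, and the model of Theorem \ref{lower} is built for the purpose. We have not optimized the logarithmic factor in Theorem \ref{upper}, and we do not know whether one is needed. The proof of Theorem \ref{lower} gives the same separation for the total variation loss of \cite{GK2007}, but we have not determined the sharp exponent for that loss.

\section{Appendix: auxiliary results}
We use two elementary facts about densities $p$ and $q$. Since $p\le4(\sqrt p-\sqrt q)^2$ where $p>4q$,
\begin{equation}\label{e1}
p(\{p>4q\})\le8h^2(p,q).
\end{equation}
Next, $u\log u-u+1\le9\tau(\sqrt u-1)^2$ for $0\le u\le e^\tau$. Indeed, the left side is at most $(u-1)^2$ for $u\le4$, and at most $\tau u$ for $u>4$. The set $\{p\le e^\tau q\}$ has no more mass under $p$ than under $q$, so that
\begin{equation}\label{e2}
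\int_{\{p\le e^\tau q\}}p\log(p/q)\,d\nu\le18\tau h^2(p,q).
\end{equation}

In subsections \ref{saggr} and \ref{ssynth}, the pilot and $X_1,\dots,X_N$ are fixed, and all $N$ indices are assigned at random to $I_1,I_2,I_3$. A subscript $i$ stands for $X_i$.

\subsection{An aggregation lemma}\label{saggr}

\begin{lemma}\label{aggr}
Condition on $I_1$ and on $(Y_i)_{i\in I_1}$, and let $\delta(z)=\sum_{i\notin I_1}h^2(f_i,g_i^z)$. For every fixed probability measure $\rho$,
\[
\E\int\delta\,d\hat\Pi\le42\int\delta\,d\rho+512\,D(\rho\|\Pi).
\]
\end{lemma}

\begin{proof}
For densities $p,g,g'$, put $h=h(p,g)$, $h'=h(p,g')$, $s=(\sqrt g+\sqrt{g'})/2$ and $\psi=(\sqrt{g'}-\sqrt g)/(2s)\in[-1,1]$. Write $p=(\sqrt p-s)^2+2s\sqrt p-s^2$ and note that $\int\psi s^2=0$. This gives
\[
\int\psi p\le\tfrac12(h+h')^2+h^2-h'^2\le\tfrac52h^2-\tfrac14h'^2 .
\]
By the parallelogram identity,
\[
\int\psi^2p\le2\int(\sqrt p-s)^2+2\int\psi^2s^2=2(h^2+h'^2).
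\]
As $e^u\le1+u+u^2$ for $|u|\le1$, we get $\int e^{\psi/16}p\le1+(21h^2-h'^2)/128$. Each $i\notin I_1$ belongs to $I_2$ independently with probability $1/2$. Hence
\[
\E e^{W(z,z')}\le\exp\big((21\delta(z)-\delta(z'))/256\big).
\]
Let $\Psi(z)=\log\int e^{W(z,z')+\delta(z')/256}\,\Pi(dz')$. Then $\Phi\le\Psi$, and $\E\Psi(z)\le21\delta(z)/256$ by Jensen's inequality.

A measure written as an argument will mean integration. The variational formula $\log\int e^\varphi d\Pi=\sup_\pi\{\varphi(\pi)-D(\pi\|\Pi)\}$, whose supremum is attained at $\pi\propto e^\varphi\Pi$, yields
\begin{align*}
W(\hat\Pi,\rho)&\le\Phi(\hat\Pi)+D(\rho\|\Pi),\\
W(\rho,\hat\Pi)+\delta(\hat\Pi)/256&\le\Psi(\rho)+D(\hat\Pi\|\Pi),\\
\Phi(\hat\Pi)+D(\hat\Pi\|\Pi)&\le\Phi(\rho)+D(\rho\|\Pi).
\end{align*}
Since $W$ is antisymmetric, their sum gives $\delta(\hat\Pi)/256\le2\Psi(\rho)+2D(\rho\|\Pi)$. It remains to take expectations.
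\end{proof}

\subsection{Quantiles of the likelihood ratio of the pilot}

\begin{lemma}\label{pilot}
Let $A\ge1$ and $\beta=\beta(\alpha)$. Suppose that $\tilde f_k$ has risk at most $Ak^{-\beta}$ for all $k\le N$, all designs and all $f\in\F$. Put $r=AN^{-\beta}$. Then, for $X\sim\mu$ independent of the pilot and all $0<v<1$,
\[
\E h^2(f_X,q_X)\le2r,\qquad \E\Gamma_X(v)\le C\tau^2\min\{1,(r/v)^{1/\beta}\}.
\]
\end{lemma}

\begin{proof}
By convexity, $h^2(f_x,q_x)\le h^2(f_x,\bar q_x)+1/N$, which gives the first bound. For the second, let $k=\lceil(32A/v)^{1/\beta}\rceil$, so that $k/N\le C(r/v)^{1/\beta}$. Since $\Gamma_X\le1$, we may assume $k\le N$, and it suffices to show that $\E\Gamma_X(v)\le C\tau^2k/N$.

\emph{Covering.} Say that $g$ \emph{covers} $x$ if $h^2(f_x,g_x)\le v/16$. Let $R_0$ be the covariate space. For $t=1,\dots,T$, let $J_t$ consist of the first $k$ observations of block $t$ whose covariates fall in $R_{t-1}$. If there are fewer than $k$ of these, take the first $k$ observations of the block instead. Let $R_t$ be the set of points of $R_{t-1}$ which $g^{J_t}$ does not cover.

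Condition on the blocks before $t$, and suppose that $\mu(R_{t-1})\ge k/N$. A binomial variable with mean at least $k$ is at least $k$ with probability at least $1/2$. So with at least this probability, block $t$ has $k$ covariates in $R_{t-1}$. Given that event, $J_t$ is an i.i.d.\ sample with design $\mu(\cdot|R_{t-1})$. The risk of $\tilde f_k$ for this design is at most $v/32$. By Markov's inequality, $g^{J_t}$ then covers on average at least half of the mass of $R_{t-1}$. Whether or not $\mu(R_{t-1})\ge k/N$, the conditional mean of $\mu(R_t)$ is thus at most $\frac34\mu(R_{t-1})+k/(4N)$. Hence
\begin{equation}\label{cover}
\E\mu(R_T)\le(3/4)^T+k/N\le2k/N .
\end{equation}

\emph{Weights.} We have $\sum_JN^{-|J|}\le2T$, and so $w_1(J)\ge N^{-|J|}/(2T)$. Since $w_{N+1}(J)\le1$, \eqref{soft} implies that for every $J$ of size $k$,
\begin{equation}\label{regret}
\sum_{s=1}^N\log\Big(1+\frac{g^J(Y_s'|X_s')}{Nq^s(Y_s'|X_s')}\Big)\le k\log N+\log(2T)+1\le Ck\tau .
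\end{equation}

\emph{Conclusion.} Let $x$ be covered by $g=g^{J_t}$, and suppose that $\tau<u<\xi_x(v)$. Then $f_x(\{f_x>e^uq_x\})>v$, while $f_x(\{f_x>4g_x\})\le v/2$ by \eqref{e1}. On a set of $f_x$-probability at least $v/2$, we therefore have $4g_x>e^uq_x\ge e^uq_x^S/N$, that is, $g_x/(Nq_x^S)>e^{u-\tau}$. Letting $u\uparrow\xi_x(v)$, we obtain for every $x$
\[
\Gamma_x(v)\le\I_{R_T}(x)+2\sum_{t=1}^T\int\log\Big(1+\frac{g_x^{J_t}}{Nq_x^S}\Big)f_x\,d\nu .
\]
The pair $(X_s',Y_s')$ is independent of $q^s$ and of the first $T$ blocks jointly. So \eqref{regret} shows that each integral, evaluated at $x=X$, has expectation at most $Ck\tau/N$. Together with \eqref{cover} and $T\le C\tau$, this proves the lemma.
\end{proof}

\subsection{An approximation lemma for the synthetic sample}\label{ssynth}

\begin{lemma}\label{synth}
Suppose that $B$ has maximal risk at most $2\kappa(m+1)^{-\alpha}$ at each sample size $m$, and let $1/N\le\lambda_0\le1/3$. For each $f\in\F$ there is a random probability measure $\rho$, which is a function of $I_1$, of $(Y_i)_{i\in I_1}$ and of independent auxiliary variables, such that
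\begin{align}
\frac1N\,\E\int\sum_{i=1}^Nh^2(f_i,g_i^z)\,\rho(dz)&\le C\kappa\Big[(\lambda_0N)^{-\alpha}+\Big(\frac1{N^2}\sum_i\int_0^1v\,\Gamma_i(v)\,dv\Big)^{\alpha/2}\Big],\label{s1}\\
\E D(\rho\|\Pi)&\le C\Big[\tau+\lambda_0\sum_i\Big(\tau h^2(f_i,q_i)+\int_0^1\Gamma_i(v)\,dv\Big)\Big].\label{s2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Two thresholds.} Let $V_i$ be the mark of $Y_i$, as in \eqref{mark}, and let $M_i$ be the law of $(Y_i,V_i)$. With $\sup\emptyset=0$, put
\[
b_i=f_i(\{f_i>e^\tau q_i\}),\qquad c_i=\sup\{v:\ v(\xi_i(v)-\tau)>1\}.
\]
We have $\xi_i(v)>\tau$ exactly when $v<b_i$. Hence $c_i\le b_i\le8h^2(f_i,q_i)$, by \eqref{e1}. For $v>c_i$, the minimum in \eqref{gamma} equals $v(\xi_i(v)-\tau)_+$. For $v<c_i$, monotonicity gives $\xi_i(v)-\tau\ge1/c_i$, and so $\Gamma_i(v)\ge v/c_i$. Therefore
\begin{equation}\label{csq}
c_i^2\le3\int_0^1v\,\Gamma_i(v)\,dv .
\end{equation}

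\emph{Definition of $\rho$.} Fix $\lambda$ to be the largest multiple of $1/N$ such that $\lambda\le\lambda_0$ and $\lambda^2\sum_ic_i^2\le1$. The value $1/N$ satisfies both conditions, so
\begin{equation}\label{lam}
\lambda\ge\tfrac12\min\Big\{\lambda_0,\ \Big(\sum_ic_i^2\Big)^{-1/2}\Big\}.
\end{equation}
Under $\rho$, the pairs $(\eta_i,P_i)$ are drawn independently as follows. If $i\in I_1$ and $V_i<b_i$, let $\eta_i=1$ with probability $3\lambda\exp(-\lambda\max(V_i,c_i))$. In all other cases let $\eta_i=0$. Set
\[
t_i=\max(V_i,c_i)\ \text{ if }\eta_i=1,\qquad t_i=b_i\ \text{ if }\eta_i=0 .
\]
Draw a Poisson process of marked responses with intensity $\lambda\I_{v>t_i}M_i(dy,dv)$, and let $P_i$ be this process with the marks erased.

\emph{Proof of \eqref{s1}.} Fix $i$ and drop it from the notation. Consider the marked process just drawn, with the point $(Y,V)$ added when $\eta=1$. We compare its law, averaged over $I_1$ and $(Y,V)$, with the law $\mathsf P$ of a Poisson process of intensity $\lambda M$. Split the configurations into three sets: $\Omega_0$, where no mark is below $b$; $\Omega_2$, where at least two marks are below $c$; and the remainder $\Omega_1$. Since marks are uniform, $\mathsf P(\Omega_0)=e^{-\lambda b}$ and $\mathsf P(\Omega_2)\le\lambda^2c^2/2$.

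On $\Omega_1$, the smallest mark $v$ is below $b$, and all other marks exceed $\max(v,c)$. Under the restriction of $\mathsf P$ to $\Omega_1$, the point with the smallest mark thus has the sub-probability law
\[
\lambda e^{-\lambda\max(v,c)}\,\I_{v<b}\,M(dy,dv).
\]
Given this point, the others form a Poisson process whose intensity is $\lambda M$ restricted to marks above $\max(v,c)$. This is exactly the law of our configuration on $\{\eta=1\}$, because the factor $3$ cancels $\PP(i\in I_1)=1/3$. It follows that $\PP(\eta=0)=\mathsf P(\Omega_0)+\mathsf P(\Omega_2)$. Given $\eta=0$, our configuration has law $\mathsf P(\cdot|\Omega_0)$. Its density with respect to $\mathsf P$ is therefore at most
\[
1+\mathsf P(\Omega_2)/\mathsf P(\Omega_0)\le1+\lambda^2c^2 .
\]

The configurations at different indices are independent, and $\prod_i(1+\lambda^2c_i^2)\le e$. So the averaged law of $\mathcal S(z)$ is at most $e$ times the law of an i.i.d.\ sample with design $\mu_N$, conditional density $f$ and a Poisson$(\lambda N)$ size $m$. The left side of \eqref{s1} is thus at most
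\[
2e\kappa\,\E(m+1)^{-\alpha}\le2e\kappa\big(\E(m+1)^{-1}\big)^\alpha\le2e\kappa(\lambda N)^{-\alpha}.
\]
Now \eqref{s1} follows from \eqref{csq} and \eqref{lam}.

\emph{Proof of \eqref{s2}.} We use the chain rule for $D(\rho\|\Pi)$. The component $\lambda$ contributes $\log N$. The divergence of Bernoulli$(s)$ from Bernoulli$(1/N)$ is at most $s\log N+2/N$, and the overall probability of $\{\eta_i=1\}$ is at most $\lambda b_i$. So the $\eta_i$ contribute on average at most $2+8\lambda\tau\sum_ih^2(f_i,q_i)$.

For $P_i$, drop the index again. Given $t$, the process $P$ has intensity $\lambda f^t$, where $f^t(y)=f(y)\,M(v>t\,|\,y)$. We have $f^t\le f$ and $\int f^t=1-t$. By \eqref{mark}, its divergence from the Poisson process of intensity $\lambda q$ is
\[
\lambda\int\Big(f^t\log\frac{f^t}q-f^t+q\Big)d\nu\le\lambda\Big(\int_t^1\xi(v)\,dv+t\Big).
\]
By \eqref{e2}, $\int_b^1\xi(v)\,dv\le18\tau h^2(f,q)$. Since $t\le b\le8h^2(f,q)$, the divergence is at most
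\[
C\lambda\tau h^2(f,q)+\lambda\int_t^b(\xi(v)-\tau)\,dv .
\]
Finally, $t\ge c$ always, and for $c<v<b$ we have $\PP(t<v)\le\PP(\eta=1,V<v)\le\lambda v$. Hence
\[
\E\int_t^b(\xi(v)-\tau)\,dv\le\lambda\int_c^bv\,(\xi(v)-\tau)\,dv\le\lambda\int_0^1\Gamma(v)\,dv .
\]
Summing over $i$ and using $\lambda\le\lambda_0\le1$ gives \eqref{s2}.
\end{proof}

\end{document}
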